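# How Many Thresholds Replace Iteration in ℓ₁-based Image Restoration?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear expansion of thresholds (LET) approximates the minimizer of an ℓ₁-regularized deconvolution criterion by a weighted sum of K elements, each of which filters the data, thresholds the result and filters again. Pan and Blu iterated this construction (*i*-LET). We show that dispensing with the iteration can be exponentially expensive. Fix a finite blur kernel whose frequency response has a zero, an orthonormal wavelet transform with finite filters and finitely many stages, and a sufficiently small regularization weight. Over periodic images with bounded data and minimizer, a worst-case objective error of ε per pixel then requires K ≥ exp(ε^{−γ}) elements for small ε, where γ > 0 depends on the blur and the wavelet. In contrast, O(1/ε) iterations with two elements suffice. The bound allows arbitrary summable filters and arbitrary continuous thresholds, provided that they do not depend on the image size. The weights may be unbounded and optimized for each image. Conversely, exp(O(ε^{−3/2})) elements always suffice, and exp(O(log³(1/ε))) suffice when the frequency response has no zero. Thus the cost is exponential in a power of 1/ε exactly when the blur has a spectral zero.**

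***Index Terms*—Deconvolution, sparsity, linear expansion of thresholds (LET), lower bounds, depth separation, polynomial method.**

## I. INTRODUCTION

### A. Problem Description

Let $\mathbf H$ be a blur, $\mathbf W$ an orthonormal wavelet synthesis, and $\mathbf A=\mathbf{HW}$. A standard restoration of the measurements $\mathbf y$ is $\mathbf W\mathbf c^\star$, where $\mathbf c^\star$ minimizes

$$J(\mathbf c)=\|\mathbf y-\mathbf A\mathbf c\|_2^2+\lambda\|\mathbf c\|_1. \tag{1}$$

Pan and Blu [1] approximate the map $\mathbf y\mapsto\mathbf c^\star$ by an expansion

$$\sum_{k=1}^K a_k\mathbf F_k(\mathbf y), \tag{2}$$

whose weights minimize $J$ for the image at hand. Their guiding principle is that accuracy comes from using enough elements $\mathbf F_k$, so that no single element needs careful design.

They use this principle in two ways. In the *non-iterative* LET, the elements are thresholded Tikhonov estimates. Experimentally, this already comes within about 27 to 40 dB of the exact solution [1, Table I]. In *i*-LET, the elements are rebuilt from the current estimate and the fit is repeated.

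The first method is fully parallel, and it can be enriched at will with more filters and more thresholds. This paper asks how far such enrichment can go.

### B. Earlier approaches

Estimators that combine linear filtering with one round of thresholding include ForWaRD [2] and the SURE-LET methods [3]–[5]. They are designed for their error with respect to the clean image. For the minimization of (1), iterative shrinkage thresholding (IST) and FISTA have objective errors $O(1/n)$ and $O(1/n^2)$ after $n$ iterations [6]. Convergence of *i*-LET, without a rate, is proved in [1].

A non-iterative LET resembles a neural network with one hidden layer, and the closest negative results come from that field. Bamberger, Heckel and Krahmer [7] show that such ReLU networks cannot recover sparse vectors uniformly over all amplitudes. Their obstruction rests on scale invariance, whereas our data are bounded.

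Exponential width bounds for specially designed targets were proved by Eldan and Shamir [8] and by Daniely [9]. Later work treats Lipschitz targets on the unit ball [10], Gaussian inputs [11] and other product distributions [12]. Polynomial bounds are known for the maximum function [13].

These width bounds do not apply to (2), for three reasons.

- They concern one scalar output. In an $N\times N$ image, one restored coefficient may draw on all $KN^2$ thresholded values, and $N$ is unbounded.
- They concern fixed weights, whereas the weights in (2) are chosen after $\mathbf y$ has been seen.
- Our target cannot be designed. It is determined by a given blur, wavelet and $\lambda$.

### C. Proposed approach

Suppose that the frequency response of the blur has a zero. In the setting of Section II-A, we prove that the best worst-case error of (2) lies between two negative powers of $\log K$. Without a zero, it decays faster than every such power. To our knowledge, no quantitative lower bound on $K$ was known for a fixed blur and wavelet.

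A spectral zero produces a large patch of coefficients that can move together at little cost. We choose data for which the ℓ₁ term acts as a set of obstacles under this patch. A few raised obstacles lift the patch noticeably, while many lift it only by a bounded amount. The mean response of the exact minimizer therefore rises steeply with the density of raised obstacles, and then saturates.

The mean response of a non-iterative LET, however, is close to a polynomial of degree about $\log K$ in that density. Markov's inequality prevents such a polynomial from rising so steeply.

### D. Organization of the paper

Section II gives the model, a rate for *i*-LET, and a lower bound for many outputs that share their thresholds. Section III constructs the test images and states the main results. Section IV discusses examples and limitations, and Section V concludes. The proofs are in Appendix A.

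## II. BASIC INGREDIENTS

### A. Non-iterative LET

*1) Images and operators:* Images and wavelet coefficients are real arrays indexed by $\mathbb Z^2$. Fix a power of two $P$. A *filter bank* is a matrix with absolutely summable rows that commutes with the shifts in $P\mathbb Z^2$. It is *finite* if its entries vanish beyond some distance from the diagonal. We assume throughout that:

- $\mathbf H$ is the convolution with a nonzero, finitely supported kernel $h$, normalized so that $\max_\omega|\hat h(\omega)|\le1$;
- $\mathbf W$ is a finite filter bank with $\mathbf W^{\mathrm T}\mathbf W=\mathbf W\mathbf W^{\mathrm T}=\mathbf I$.

This covers every orthonormal wavelet transform with finite filters and $\log_2P$ stages, the coefficients being stored in place. Let $w\ge1$ be such that $A_{ij}=0$ for $|i-j|_\infty>w$.

An $N\times N$ image is an $N$-periodic array, where $N$ is a multiple of $P$. Its norms, and $J$, are computed over one period. Let $\mathcal Y$ be the set of images $\mathbf y$, of all sizes, such that $\|\mathbf y\|_\infty\le1$ and (1) has a unique minimizer $\mathbf c^\star$, with $\|\mathbf c^\star\|_\infty\le1$.

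The letters $\gamma$ and $C$ denote small and large positive constants. They depend only on $\mathbf H$ and $\mathbf W$ (including $P$), and may change from line to line.

*2) Elements:* An *element of arity $q$* is a map

$$\mathbf F(\mathbf y)=\mathbf S\,\theta(\mathbf T_1\mathbf y,\dots,\mathbf T_q\mathbf y). \tag{3}$$

Here $\mathbf S,\mathbf T_1,\dots,\mathbf T_q$ are filter banks. At position $j$, the map $\theta$ applies a continuous function $\theta_j:\mathbb R^q\to\mathbb R$ to the $j$-th entries of its arguments, and $\theta_j$ depends only on $j$ modulo $P$.

An element may be tailored to $\mathbf H$, $\mathbf W$ and $\lambda$, but the same element serves all image sizes. Tikhonov filters are summable by Wiener's lemma. Hence the elements of [1, Sections II-B3 and II-B4], with given parameters, have the form (3) with $q=1$. Larger arities cover interscale and neighborhood thresholds.

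The best accuracy attainable with $K$ elements of arity $q$ is

$$\mathcal E(K,q)=\inf_{\mathbf F_1,\dots,\mathbf F_K}\ \sup_{\mathbf y\in\mathcal Y}\ \min_{\mathbf a\in\mathbb R^K}\ \frac{J\big(\sum_ka_k\mathbf F_k(\mathbf y)\big)-J(\mathbf c^\star)}{N^2}. \tag{4}$$

### B. The iterative reference

Let $J_0$ be the quadratic term of (1), and let $\mathbf c^+$ be the soft-threshold of $\mathbf c-\frac\tau2\nabla J_0(\mathbf c)$ at level $\lambda\tau/2$. The generalized gradient of [1] is $\overline\nabla_\tau J(\mathbf c)=\frac2\tau(\mathbf c-\mathbf c^+)$.

An *i*-LET step minimizes $J$ exactly over a linear space that contains $\mathbf c^{(n)}$ and $\overline\nabla_\tau J(\mathbf c^{(n)})$. For comparison, we record a variant of the usual IST estimate.

**Proposition 1:** For every $\tau>0$, every initialization and every $n\ge1$,

$$J(\mathbf c^{(n)})-J(\mathbf c^\star)\le\frac{4\|\mathbf c^\star\|_2^2}{n\min(\tau,1)}.$$

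*Proof:* See Appendix A-A. ∎

On $\mathcal Y$, two elements with $\tau\ge1$ thus give an error of at most $4/n$ per pixel.

### C. Many outputs from shared thresholds

*1) Random blocks:* Let $\mu_1(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and zero elsewhere. Define the probability densities

$$\mu_0(x)=2\mu_1(2x),\qquad \mu_p=(1-p)\mu_0+p\mu_1.$$

Fix $p_0=10^{-5}$. A *random block* in $[-1,1]^d$ is generated by drawing $p$ uniformly from the grid $\{ip_0/d:0\le i\le d\}$, and then drawing $d$ independent entries from $\mu_p$.

Let $\xi=(\xi_1,\dots,\xi_B)$ consist of $B$ independent random blocks. We consider $B$ outputs of the form

$$f_b(\xi)=\sum_{i=1}^U\psi_{b,i}(\mathbf V_i\xi),\qquad b=1,\dots,B. \tag{5}$$

The linear maps $\mathbf V_i:\mathbb R^{Bd}\to\mathbb R^q$ are shared by all outputs. The functions $\psi_{b,i}$ are continuous and otherwise arbitrary.

Write $\mathbb E_{b,p}$ for the expectation when block $b$ has parameter $p$ and the other blocks remain random. The *mean response*

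$$u(p)=\frac1B\sum_b\mathbb E_{b,p}f_b=\sum_{k=0}^du_k\,(p-p_0)^k$$

is a polynomial in $p$. Its coefficients are controlled by $U/B$, the number of thresholds per output.

**Lemma 1:** Let $M^2=\frac1B\sum_b\mathbb E_{b,p_0}f_b^2$. For $1\le k\le d$,

$$|u_k|\,p_0^k\le 2^{-k}M\sqrt{2^qU/B}.$$

*Proof:* See Appendix A-B. ∎

*2) Saturating targets:* Let $g:[-1,1]^d\to[0,1]$ be continuous. We say that $g$ has *sensitivity* $\Gamma$ if it vanishes on $[-\frac12,\frac12]^d$ and there are numbers $\rho_j\ge0$ with $\sum_j\rho_j=\Gamma$ such that

$$g(x)\ge\rho_j\,(2x_j-1)_+^2\quad\text{for all }x\text{ and }j. \tag{6}$$

Taking $x_j=1$ shows that $\rho_j\le1$, so $\Gamma\le d$.

**Theorem 1:** There is an absolute constant $\gamma_0\in(0,1)$ with the following property. If $g$ has sensitivity $\Gamma$ and

$$q+\log(2+U/B)+\log d\le\gamma_0\sqrt\Gamma, \tag{7}$$

then all functions of the form (5) satisfy

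$$\frac1B\sum_b\mathbb E\big(f_b(\xi)-g(\xi_b)\big)^2\ge\gamma_0\,\frac{\Gamma^2}{d^3}.$$

*Proof:* See Appendix A-C. ∎

The proofs draw on several known ideas. Bounding the rank of a matrix of partial derivatives is classical for sums of powers, and was developed for arithmetic circuits in [14]. The use of Markov's inequality follows the analysis of the OR function by Nisan and Szegedy [15]. Razborov [16] passed from a matrix norm bound to a polynomial of low degree in his work on set disjointness. What we need in addition is a bound that depends only on $U/B$ and places no restriction on the size of the $\psi_{b,i}$.

## III. NON-ITERATIVE LET RESTORATION

### A. Selection of test images

Let $\Lambda=\{j\in\mathbb Z^2:|j|_\infty\le\ell\}$. Let $\sigma$ be the minimum of $\|\mathbf A\mathbf v\|_2$ over the unit vectors $\mathbf v\in\ell^2(\mathbb Z^2)$ supported in $\Lambda$.

**Lemma 2:** Assume that $\hat h(\omega)=0$ for some $\omega\in\mathbb R^2$. There is $\eta\in(0,\frac12]$, depending only on $h$, such that the following hold for all $\ell\ge C$.

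1. $\ell^{-C}\le\sigma\le C/\ell$.
2. Every $\mathbf v$ supported in $\Lambda$ satisfies $\|\mathbf A\mathbf v\|_2^2\ge\gamma\,\ell^{\eta}\sigma^2\|\mathbf v\|_\infty^2$.
3. There are signs $s_j\in\{-1,1\}$, a number $\delta\in[\ell^{-C},1]$, and an array $\mathbf r$ supported in $\{|j|_\infty\le\ell^C\}$, such that $\|\mathbf r\|_\infty\le C$ and

$$[\mathbf A^{\mathrm T}\mathbf r]_j=s_j\quad(j\in\Lambda),\qquad \big|[\mathbf A^{\mathrm T}\mathbf r]_j\big|\le1-\frac\delta3\quad(j\notin\Lambda). \tag{8}$$

*Proof:* See Appendix A-D. ∎

The array $\mathbf r$ is a dual certificate in the sense of [17]. Its amplitude does not grow with $\ell$, which allows $\lambda$ to stay fixed.

Let $\boldsymbol\phi$ be a unit vector supported in $\Lambda$ with $\|\mathbf A\boldsymbol\phi\|_2=\sigma$. Put $\Lambda_+=\{j\in\Lambda:s_j\phi_j>0\}$ and $d=|\Lambda_+|\le9\ell^2$. Changing the sign of $\boldsymbol\phi$ if necessary, we have $\sum_{j\in\Lambda_+}\phi_j^2\ge\frac12$.

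For $x\in[-1,1]^{\Lambda_+}$, define an obstacle $\mathbf o(x)$, supported in $\Lambda$, by

$$o_j(x)=(2x_j-1)\phi_j\quad(j\in\Lambda_+),\qquad o_j(x)=-s_j\quad(j\in\Lambda\setminus\Lambda_+).$$

The displacement that it causes, and the corresponding response, are

$$\mathbf v(x)=\arg\min\big\{\|\mathbf A\mathbf v\|_2^2:\ \operatorname{supp}\mathbf v\subset\Lambda,\ \ s_j(v_j-o_j(x))\ge0\ \text{ for }j\in\Lambda_+\big\}, \tag{9}$$

$$g(x)=\sigma^{-2}\langle\mathbf A\mathbf v(x),\mathbf A\boldsymbol\phi\rangle. \tag{10}$$

With $t=\lambda\delta/8$, one *tile* of data and of coefficients is

$$\mathbf y_x=\tfrac\lambda2\,\mathbf r-t\,\mathbf A\mathbf o(x),\qquad \mathbf c_x=t\big(\mathbf v(x)-\mathbf o(x)\big). \tag{11}$$

Choose a multiple $L\le\ell^C$ of $P$ such that the square $\{|j|_\infty<L/2\}$ contains every point within distance $2w$ of $\Lambda\cup\operatorname{supp}\mathbf r$. For an array of blocks $\xi=(\xi_b)_{b\in\mathbb Z^2}$, let $\mathbf y(\xi)$ and $\mathbf c(\xi)$ be the sums over $b$ of the tiles $\mathbf y_{\xi_b}$ and $\mathbf c_{\xi_b}$, shifted by $Lb$.

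**Lemma 3:** The function (10) is continuous, takes values in $[0,1]$, and has sensitivity $\Gamma\ge\gamma\ell^\eta$. Moreover, there is $\lambda_0\in(0,1]$, depending only on $\mathbf H$ and $\mathbf W$, such that for $0<\lambda\le\lambda_0$ and every periodic $\xi$, the image $\mathbf y(\xi)$ belongs to $\mathcal Y$ and its minimizer is $\mathbf c(\xi)$.

*Proof:* See Appendix A-E. ∎

### B. Lower bound on the number of elements

**Theorem 2:** Assume that $\hat h$ has a real zero, and let $0<\lambda\le\lambda_0$. For any $K\ge1$ elements of arity $q\ge1$, there is an image $\mathbf y\in\mathcal Y$ such that, for every $\mathbf a\in\mathbb R^K$,

$$\frac1{N^2}\Big\|\mathbf A\Big(\sum_ka_k\mathbf F_k(\mathbf y)-\mathbf c^\star\Big)\Big\|_2^2\ \ge\ \frac{\gamma\lambda^2}{(q+\log K)^{C}}. \tag{12}$$

In particular, $\mathcal E(K,q)\ge\gamma\lambda^2(q+\log K)^{-C}$.

*Proof:* See Appendix A-F. ∎

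Under these assumptions, the theorem has three consequences.

- Matching the guarantee $4/n$ of $n$ *i*-LET iterations requires $q+\log K\ge\gamma(\lambda^2n)^{1/C}$. For a fixed arity, $K$ is exponential in a power of $n$.
- The bound holds for all weights, so no other rule for choosing them can help.
- Since $\|\mathbf H\|\le1$, (12) also bounds the mean squared distance to the exact restoration $\mathbf W\mathbf c^\star$. For fixed $q$ and $\lambda$, the worst-case PSNR relative to that restoration is $O(\log\log K)$ dB.

### C. Upper bounds

The next result shows that the logarithm in (12) is the correct scale, and that the spectral zero is necessary.

**Theorem 3:** Let $0<\lambda\le1$ and $K\ge2$. For every kernel allowed in Section II-A,

$$\mathcal E(K,1)\le C(\log K)^{-2/3}.$$

If $\hat h$ has no real zero, then

$$\mathcal E(K,1)\le C\exp\big(-\gamma(\log K)^{1/3}\big).$$

*Proof:* See Appendix A-G. ∎

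**TABLE I.** Cost of a worst-case objective error ε per pixel on $\mathcal Y$, for fixed $\lambda\le\lambda_0$ and small ε.

| Method | Blur | Cost |
|---|---|---|
| Non-iterative LET, $q=1$ | $\hat h$ has a zero | $\varepsilon^{-\gamma}\le\log K\le C\varepsilon^{-3/2}$ |
| Non-iterative LET, $q=1$ | $\hat h$ has no zero | $\log K\le C\log^3(1/\varepsilon)$ |
| *i*-LET, two elements, $\tau\ge1$ | any | at most $\lceil4/\varepsilon\rceil$ iterations |

## IV. EXAMPLES AND LIMITATIONS

### A. The kernels of Pan and Blu

The response of the $9\times9$ uniform blur vanishes at $(2\pi/9,0)$. That of the binomial blur $[1,4,6,4,1]^{\mathrm T}[1,4,6,4,1]/256$ vanishes at $(\pi,0)$. These are types 1 and 3 in [1, Table IV]. Theorem 2 applies to both, together with the three-stage orthonormal `sym8` transform used there.

### B. An explicit exponent

We have not optimized $C$ in general. For $\mathbf W=\mathbf I$ and the horizontal two-pixel average $[\mathbf H\mathbf v]_j=(v_j+v_{j-1})/2$, the ingredients of Lemma 2 are explicit.

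Take for $\Lambda$ the segment $\{1,\dots,\ell\}$ of one row, and for $\mathbf r$ the indicator of $\{1,\dots,\ell+1\}$. Then (8) holds with $s_j=1$ and $\delta=1$, and tiles of size $(\ell+2)\times1$ suffice. We have $\sigma=\sin\frac{\pi}{2\ell+2}$. An alternating sum gives $\|\mathbf v\|_\infty\le2\sqrt\ell\,\|\mathbf A\mathbf v\|_2$, so the proof of Lemma 3 yields $\Gamma\ge1/(8\ell\sigma^2)\ge\gamma\ell$, with $d\le\ell$.

The proof of Theorem 2 applies with the tile area $\ell+2$ in place of $L^2$. Its final estimate (18) is at least $\gamma\lambda^2\ell^{-4}$, and its condition (17) holds for $\ell=\lceil C(q+\log K)^2\rceil$. Hence

$$\mathcal E(K,q)\ge\gamma\lambda^2(q+\log K)^{-8}.$$

### C. Limitations

The lower bound is a worst-case, asymptotic statement. The test images are synthetic, and their size depends on the elements. The bound is therefore compatible with the good results reported in [1] on natural images.

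We penalize all subbands, as in (1). We do not treat redundant transforms, or nonlinear parameters of the elements that are tuned from the whole image.

## V. CONCLUSION

For orthonormal wavelet deconvolution with a spectral zero, adding elements to a non-iterative LET reduces its worst-case error only like a power of $1/\log K$. Better linear filters, better continuous thresholds of fixed arity, and optimal weights do not change this. The feedback of the current estimate in *i*-LET therefore brings an exponential saving.

The exact power of $\log K$ remains open. So does the number of elements needed when two, or a few, rounds of thresholding are allowed.

## APPENDIX A: PROOFS AND DERIVATIONS

### A. Proof of Proposition 1

Let $\mathbf c=\mathbf c^{(n)}$ with $n\ge1$, $\mathbf G=\overline\nabla_\tau J(\mathbf c)$ and $\Delta_n=J(\mathbf c)-J(\mathbf c^\star)$. Consider the convex function

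$$\Psi(\mathbf z)=\langle\nabla J_0(\mathbf c),\mathbf z\rangle+\lambda\|\mathbf z\|_1.$$

Since $\mathbf c$ minimizes $J$ among its own multiples, $\Psi(\mathbf c)=0$. Therefore

$$J(\mathbf z)-J(\mathbf c)=\Psi(\mathbf z)+\|\mathbf A(\mathbf z-\mathbf c)\|_2^2. \tag{13}$$

The vector $\mathbf G-\nabla J_0(\mathbf c)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\mathbf c^+$. Hence $\Psi(\mathbf z)\ge\langle\mathbf G,\mathbf z\rangle$ for all $\mathbf z$, with equality at $\mathbf c^+$. Taking $\mathbf z=\mathbf c^\star$ in (13) gives $\Delta_n\le\|\mathbf G\|_2\|\mathbf c^\star\|_2$. Also $\langle\mathbf G,\mathbf c\rangle\le0$, so $\Psi(\mathbf c^+)\le-\frac\tau2\|\mathbf G\|_2^2$.

Let $\tau'=\min(\tau,1)$ and $\mathbf z=\mathbf c-\frac{\tau'}2\mathbf G$. Convexity gives $\Psi(\mathbf z)\le-\frac{\tau'}2\|\mathbf G\|_2^2$, and (13) gives $\Delta_{n+1}\le\Delta_n-\frac{\tau'}4\|\mathbf G\|_2^2$. As long as the errors are positive, it follows that

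$$\frac1{\Delta_{n+1}}\ge\frac1{\Delta_n}+\frac{\tau'}{4\|\mathbf c^\star\|_2^2}.$$

Finally, (13) also holds with $\mathbf c^\star$ in place of $\mathbf c$. Thus $\Delta_1\le J(\mathbf 0)-J(\mathbf c^\star)=\|\mathbf A\mathbf c^\star\|_2^2\le\|\mathbf c^\star\|_2^2$, and the claim follows by induction.

### B. Proof of Lemma 1

By uniform approximation on compact sets, we may assume that the $\psi_{b,i}$ are polynomials.

*1) One-dimensional estimates:* The densities $\mu_0$ and $\mu_1$ have the same mass and mean. Hence $\mu_1-\mu_0=\Phi''$ for a $C^2$ function $\Phi$ supported in $[-1,1]$.

For $|x|\le\frac12$, we have $\mu_1\ge\frac12$, $\mu_0\le2$ and $|\Phi'|\le1$. For $\frac12\le|x|\le1$, we have $\Phi''=\mu_1$ and $|\Phi'(x)|=\int_{|x|}^1\mu_1\le\mu_1(x)$. So $|\Phi'|$ and $|\Phi''|$ are both at most $3\mu_1$. Since $\mu_{p_0}\ge p_0\mu_1$, this gives the first two of the bounds

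$$\int\frac{(\Phi')^2}{\mu_{p_0}}\le\frac9{p_0},\qquad\int\frac{(\Phi'')^2}{\mu_{p_0}}\le\frac9{p_0},\qquad\int\frac{(\mu_p')^2}{\mu_p}\le40\quad(0\le p\le1). \tag{14}$$

The last integral is convex in $p$, and equals $4\pi^2$ at $p=0$ and $\pi^2$ at $p=1$. This gives the third bound.

*2) The coefficient as a trace:* Let $\alpha$ and $\beta$ range over the sets of $k$ scalar variables that lie within a single block. Write $b(\alpha)$ for the block of $\alpha$, and $\partial_\alpha$ for the product of the corresponding $k$ partial derivatives.

Let $m_\alpha$ be the signed product measure with density $\Phi$ for each variable of $\alpha$, density $\mu_{p_0}$ for each other variable of block $b(\alpha)$, and the law of a random block for each other block. Define the square matrix

$$X_{\alpha\beta}=\int\partial_\alpha\partial_\beta f_{b(\alpha)}\,dm_\alpha.$$

In the definition of $u(p)$, substitute $\mu_p=\mu_{p_0}+(p-p_0)\Phi''$ and expand the product. Integrating by parts twice in each variable of $\alpha$ gives

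$$u_k=\frac1B\operatorname{tr}\mathbf X.$$

*3) Rank:* By the chain rule,

$$\partial_\beta\big[\psi(\mathbf V_i\xi)\big]=\sum_{e\in\mathbb N^q,\ |e|=k}l_{i,e}(\beta)\,(\partial^e\psi)(\mathbf V_i\xi),$$

where the numbers $l_{i,e}(\beta)$ do not depend on $\psi$. Every row of $\mathbf X$ is therefore a linear combination of the vectors $l_{i,e}$. Hence

$$\operatorname{rank}\mathbf X\le U\binom{q+k-1}{k}\le U\,2^{q+k}.$$

*4) Frobenius norm:* Fix $b$, give block $b$ the parameter $p_0$, and condition on the parameters of the other blocks. All scalar variables are then independent. Let $\mu$ denote the density of the variable under consideration.

If $b(\alpha)=b$, integration by parts writes the conditional version of $X_{\alpha\beta}$ as $\mathbb E[f_bZ_{\alpha\beta}]$, where

$$Z_{\alpha\beta}=\prod_{\alpha\cap\beta}\frac{\Phi''}{\mu}\ \prod_{\alpha\setminus\beta}\frac{\Phi'}{\mu}\ \prod_{\beta\setminus\alpha}\frac{\mu'}{\mu}.$$

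There are no boundary terms, because $\Phi$, $\Phi'$ and $\mu$ are $C^1$ on $\mathbb R$ and compactly supported.

By (14), $\mathbb EZ_{\alpha\beta}^2\le(360/p_0)^k$. Every factor has mean zero, so two of these functions are orthogonal whenever their sets $\alpha\cup\beta$ differ. A given union arises from at most $3^{2k}$ pairs $(\alpha,\beta)$. The functions can thus be split into $9^k$ orthogonal families, and Bessel's inequality gives

$$\sum_{\alpha:\,b(\alpha)=b}\ \sum_\beta\big(\mathbb E[f_bZ_{\alpha\beta}]\big)^2\le(3240/p_0)^k\,\mathbb Ef_b^2.$$

Average over the other parameters, apply Jensen's inequality, and sum over $b$. This yields $\|\mathbf X\|_F^2\le BM^2(3240/p_0)^k$.

Since $|\operatorname{tr}\mathbf X|\le\sqrt{\operatorname{rank}\mathbf X}\,\|\mathbf X\|_F$, we obtain

$$|u_k|\,p_0^k\le M\sqrt{2^qU/B}\,(6480\,p_0)^{k/2}.$$

The lemma follows because $6480\,p_0<\frac14$.

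### C. Proof of Theorem 1

Suppose that the conclusion fails. Each grid value of $p$ has probability at least $1/(2d)$. Hence, at every grid point,

$$\frac1B\sum_b\mathbb E_{b,p}\big(f_b-g(\xi_b)\big)^2\le2\gamma_0\,\Gamma^2/d^2.$$

Take $\gamma_0\le\frac12$, and let $\bar g(p)$ be the mean of $g$ under $\mu_p^{\otimes d}$. Then $M\le2$, and on the grid

$$|u(p)-\bar g(p)|\le\sqrt{2\gamma_0}\,\Gamma/d,\qquad|u(p)|\le2.$$

Put $p_1=p_0/d$ and $\kappa=\int(2x-1)_+^2\mu_1(x)\,dx\in(0,1)$. We have $\bar g(0)=0$. Under the mixture $\mu_{p_1}^{\otimes d}$, the probability that entry $j$ is the only one drawn from $\mu_1$ is $p_1(1-p_1)^{d-1}\ge p_1/2$. These events are disjoint, so (6) gives $\bar g(p_1)\ge\kappa\Gamma p_1/2$. For a sufficiently small absolute constant $\gamma_0$, it follows that

$$u(p_1)-u(0)\ge\kappa\Gamma p_1/4.$$

Let $\tilde u$ be the Taylor polynomial of $u$ at $p_0$ of degree at most $D$. By Lemma 1,

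$$|u-\tilde u|\le2^{1-D}\sqrt{2^qU/B}\quad\text{on }[0,p_0].$$

By (7), this is at most $\kappa p_1/16$ for some integer $D\le C_0\gamma_0\sqrt\Gamma$. The constant $C_0$ is absolute and does not depend on $\gamma_0$.

Condition (7) also implies $\Gamma\ge1$. Thus $|\tilde u|\le3$ on the grid, and $S=\max_{[0,p_0]}|\tilde u'|$ satisfies $S\ge\kappa\Gamma/8$. On the whole interval, $|\tilde u|\le3+Sp_1/2$. Markov's inequality for polynomials now gives

$$S\le\frac{2D^2}{p_0}\Big(3+\frac{Sp_1}2\Big)=\frac{6D^2}{p_0}+\frac{D^2}d\,S.$$

So either $D^2\ge d/2\ge\Gamma/2$, or $D^2\ge p_0S/12\ge p_0\kappa\Gamma/96$. Both contradict $D\le C_0\gamma_0\sqrt\Gamma$ when $\gamma_0$ is small enough.

### D. Proof of Lemma 2

*1) A decay estimate:* Up to a monomial, $\hat h$ is a nonzero polynomial in $(z_1,z_2)$ with $|z_1|=|z_2|=1$. Factor it into linear factors in $z_2$, and factor its leading coefficient into linear factors in $z_1$. The integral of $|z-\zeta|^{-1/2}$ over the unit circle is bounded uniformly in $\zeta\in\mathbb C$. Hölder's inequality, applied in each variable, then shows that $\int|\hat h|^{-4\eta}<\infty$ for some $\eta\in(0,\frac12]$.

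Let

$$\mathbf R_m=(\mathbf I-\mathbf A^{\mathrm T}\mathbf A)^m=\mathbf W^{\mathrm T}(\mathbf I-\mathbf H^{\mathrm T}\mathbf H)^m\mathbf W.$$

The columns of $\mathbf W$ have uniformly bounded Fourier transforms, and $(1-x)^{2m}\le(mx)^{-2\eta}$ for $0<x\le1$. By Parseval's identity, every coordinate vector $\mathbf e_j$ satisfies

$$\|\mathbf R_m\mathbf e_j\|_2\le Cm^{-\eta}. \tag{15}$$

We also have

$$\mathbf I-\mathbf R_m=\mathbf Q_m\mathbf A^{\mathrm T}\mathbf A=\mathbf A^{\mathrm T}\mathbf A\mathbf Q_m,\qquad\mathbf Q_m=\sum_{i=0}^{m-1}\mathbf R_i,\qquad\|\mathbf Q_m\|\le m. \tag{16}$$

*2) Statement 1:* Let $\hat h(\omega)=0$, and put $x_j=(1-2|j|_\infty/\ell)_+\,e^{\mathrm i\langle\omega,j\rangle}$. Then $\|\mathbf x\|_2\ge\gamma\ell$. The blur annihilates the exponential, and the envelope has slope $O(1/\ell)$. So $\mathbf H\mathbf x$ has $O(\ell^2)$ nonzero entries, each of size $O(1/\ell)$, and $\|\mathbf H\mathbf x\|_2\le C$.

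For large $\ell$, the array $\mathbf W^{\mathrm T}\mathbf x$ is supported in $\Lambda$. Its real or imaginary part shows that $\sigma\le C/\ell$.

By (15), choose $m_*\le\ell^C$ so that all columns of $\mathbf R_{m_*}$ have norm at most $1/(4|\Lambda|)$. For a unit vector $\mathbf v$ supported in $\Lambda$, (16) gives $1\le\frac14+m_*\|\mathbf A\mathbf v\|_2$. Hence $\sigma\ge1/(2m_*)$.

*3) Statement 2:* Apply (15) and (16) with $m=\lceil\sqrt\ell\,\rceil$. Since $\mathbf R_m$ is symmetric and $\|\mathbf v\|_2\le\|\mathbf A\mathbf v\|_2/\sigma$,

$$|v_j|\le Cm^{-\eta}\|\mathbf v\|_2+m\|\mathbf A\mathbf v\|_2\le\big(Cm^{-\eta}+m\sigma\big)\frac{\|\mathbf A\mathbf v\|_2}\sigma\le C\ell^{-\eta/2}\,\frac{\|\mathbf A\mathbf v\|_2}\sigma.$$

*4) A sign pattern that avoids the zeros:* Let $Q\ge P$ be a large power of two. We claim that $\sum_jh_jz_1^{j_1}z_2^{j_2}\ne0$ whenever $z_1^Q=z_2^{Q^2}=-1$.

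Multiply by a monomial to obtain a polynomial. Expand its coefficients in a basis of their span over the algebraic numbers. This writes the polynomial as a combination of polynomials with algebraic coefficients, each of which vanishes at all of its algebraic zeros. Take a nonzero one and multiply it by its Galois conjugates. The result is a nonzero polynomial with rational coefficients that vanishes at those zeros.

Choose $Q$ larger than both partial degrees of this rational polynomial. The number $z_1$ has degree $Q$ over $\mathbb Q$. The number $z_2$ has degree $Q^2$ over $\mathbb Q$, and $z_1$ is a power of $z_2$, so $z_2$ has degree $Q$ over $\mathbb Q(z_1)$. The rational polynomial therefore cannot vanish at $(z_1,z_2)$, which proves the claim.

Consider the arrays that change sign under each of the shifts $(Q,0)$ and $(0,Q^2)$. They form a finite-dimensional space, whose complexification is spanned by the exponentials $z_1^{j_1}z_2^{j_2}$ above. By the claim, $\mathbf H^{\mathrm T}$ is invertible on this space, and $\mathbf W$ preserves it.

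Choose an array $\mathbf s$ in this space with entries $\pm1$, and solve $\mathbf H^{\mathrm T}\bar{\mathbf r}=\mathbf W\mathbf s$. Then $\mathbf A^{\mathrm T}\bar{\mathbf r}=\mathbf s$, and $\bar{\mathbf r}$ is a bounded array that does not depend on $\ell$.

*5) Statement 3:* All entries of $\mathbf R_{m_*}$ have modulus at most $1/(4|\Lambda|)$. A Neumann series therefore gives an array $\mathbf z$, supported in $\Lambda$, with $\|\mathbf z\|_\infty\le\frac43$ and $(\mathbf I-\mathbf R_{m_*})\mathbf z=\mathbf s$ on $\Lambda$.

Put $\mathbf r_1=\mathbf A\mathbf Q_{m_*}\mathbf z$ and $\delta=1/(2m_*|\Lambda|)$. By (16), $\mathbf A^{\mathrm T}\mathbf r_1$ equals $\mathbf s$ on $\Lambda$ and has modulus at most $\frac13$ elsewhere. Moreover, $\|\delta\mathbf r_1\|_\infty\le\delta m_*\|\mathbf z\|_2\le1$, and $\mathbf r_1$ is supported within distance $2wm_*$ of $\Lambda$.

Let $\chi:\mathbb Z^2\to[0,1]$ equal $1$ for $|j|_\infty\le\ell+w$ and then decrease to zero with slope $\gamma\delta$. We have

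$$[\mathbf A^{\mathrm T}(\chi\bar{\mathbf r})]_j-\chi_js_j=\sum_iA_{ij}(\chi_i-\chi_j)\bar r_i.$$

This vanishes on $\Lambda$, and has modulus at most $\delta/3$ everywhere if $\gamma$ is small. Set

$$\mathbf r=(1-\delta)\chi\bar{\mathbf r}+\delta\mathbf r_1.$$

Then $\mathbf A^{\mathrm T}\mathbf r=\mathbf s$ on $\Lambda$. Elsewhere its modulus is at most $(1-\delta)(1+\delta/3)+\delta/3\le1-\delta/3$. Finally, $\|\mathbf r\|_\infty\le\|\bar{\mathbf r}\|_\infty+1$, and the support of $\mathbf r$ has radius at most $\ell^C$.

### E. Proof of Lemma 3

*1) Sensitivity:* On arrays supported in $\Lambda$, $\|\mathbf A\cdot\|_2$ is a Euclidean norm. In this norm, $\mathbf v(x)-\mathbf o(x)$ is the projection of $-\mathbf o(x)$ onto a fixed closed convex cone. So $\mathbf v=\mathbf v(x)$ is unique and depends continuously on $x$.

The vector $\boldsymbol\phi$ is feasible in (9). Hence $\|\mathbf A\mathbf v\|_2\le\sigma$, $\|\mathbf v\|_2\le1$ and $\langle\mathbf A\mathbf v,\mathbf A(\boldsymbol\phi-\mathbf v)\rangle\ge0$. It follows that

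$$\sigma^{-2}\|\mathbf A\mathbf v\|_2^2\le g(x)\le1.$$

If all $x_j\le\frac12$, then $\mathbf 0$ is feasible and $g(x)=0$. In general, feasibility gives $|v_j|\ge(2x_j-1)_+|\phi_j|$ on $\Lambda_+$. Statement 2 of Lemma 2 then yields (6) with $\rho_j=\gamma\ell^\eta\phi_j^2$. These numbers sum to at least $\gamma\ell^\eta/2$.

*2) Optimality:* The optimality conditions of (9) read $[\mathbf A^{\mathrm T}\mathbf A\mathbf v]_j=s_j\nu_j$ on $\Lambda$. Here $\nu_j\ge0$, and $\nu_j=0$ unless $j\in\Lambda_+$ and $v_j=o_j$. Since $\|\mathbf A^{\mathrm T}\mathbf A\mathbf v\|_2\le1$, we have $\nu_j\le1$. By (11),

$$\mathbf A^{\mathrm T}(\mathbf y_x-\mathbf A\mathbf c_x)=\tfrac\lambda2\,\mathbf A^{\mathrm T}\mathbf r-t\,\mathbf A^{\mathrm T}\mathbf A\mathbf v.$$

On $\Lambda$, this equals $s_j(\lambda/2-t\nu_j)$, which has modulus at most $\lambda/2$. We also have $s_j[\mathbf c_x]_j\ge0$ on $\Lambda$: on $\Lambda_+$ this is feasibility, and on the rest it follows from $|v_j|\le1$. Wherever $[\mathbf c_x]_j\ne0$, the value is therefore $\frac\lambda2\operatorname{sign}[\mathbf c_x]_j$.

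Outside $\Lambda$, the modulus is at most $\frac\lambda2(1-\delta/3)+t<\frac\lambda2$.

These are the optimality conditions of (1). By the choice of $L$, the contributions of different tiles have disjoint supports. So $\mathbf c(\xi)$ minimizes (1) for the data $\mathbf y(\xi)$.

All minimizers have the same residual, because the data term is strictly convex in $\mathbf A\mathbf c$. The strict inequality thus forces them to be supported in the copies of $\Lambda$. On such arrays $\mathbf A$ is injective, since $\sigma>0$. Hence the minimizer is unique.

Finally, $\|\mathbf o\|_\infty\le3$ gives $\|\mathbf c(\xi)\|_\infty\le4t$ and $\|\mathbf y(\xi)\|_\infty\le C\lambda$. Both are at most $1$ if $\lambda_0$ is small enough, independently of $\ell$.

### F. Proof of Theorem 2

Take $\ell=\lceil(C(q+\log K))^{4/\eta}\rceil$ with $C$ large. Since $\Gamma\ge\gamma\ell^\eta$, and $L$ and $d$ are at most polynomial in $\ell$,

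$$q+\log(3+KL^2)+\log d\le\gamma_0\sqrt\Gamma. \tag{17}$$

*1) One measurement per tile:* Let $\Omega=([-1,1]^d)^{\mathbb Z^2}$, with the product topology and the law of independent random blocks. This space is compact and the law has full support. Define

$$G_0(\xi)=\frac{\langle\mathbf A\mathbf o(\xi_0),\mathbf A\boldsymbol\phi\rangle}{\sigma^2},\qquad G_k(\xi)=\frac{\langle\mathbf A\mathbf F_k(\mathbf y(\xi)),\mathbf A\boldsymbol\phi\rangle}{t\sigma^2}\quad(1\le k\le K).$$

These functions are continuous on $\Omega$, because $\mathbf y(\xi)$ is uniformly bounded, the filters are summable and the thresholds are continuous. For $\mathbf a\in\mathbb R^{K+1}$, put

$$e_{\mathbf a}(\xi)=\sum_{k=0}^Ka_kG_k(\xi)-g(\xi_0).$$

When $a_0=1$, (10) and (11) give

$$\Big\langle\mathbf A\Big(\sum_{k=1}^Ka_k\mathbf F_k(\mathbf y(\xi))-\mathbf c(\xi)\Big),\ \frac{\mathbf A\boldsymbol\phi}\sigma\Big\rangle=t\sigma\,e_{\mathbf a}(\xi).$$

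Let $\xi^{[n]}$ be the $n$-periodic extension of the blocks indexed by $\{0,\dots,n-1\}^2$. For a function $G$ on $\Omega$, let $\langle G\rangle_n$ be its average over the $n^2$ shifts of $\xi^{[n]}$.

By Lemma 3, the image $\mathbf y=\mathbf y(\xi^{[n]})$ belongs to $\mathcal Y$, with $N=nL$. The $n^2$ copies of $\mathbf A\boldsymbol\phi/\sigma$ in one period are orthonormal, and the elements commute with shifts by $L$. Bessel's inequality therefore shows that, for all weights, the left side of (12) is at least

$$\frac{t^2\sigma^2}{L^2}\ \min_{\mathbf a\in\mathbb R^{K+1}}\langle e_{\mathbf a}^2\rangle_n.$$

*2) A law of large numbers:* For every continuous $G$, $\langle G\rangle_n\to\mathbb EG$ in mean square. Indeed, suppose first that $G$ depends on finitely many blocks. Then periodization affects only $O(n)$ of the $n^2$ terms, and each remaining term is independent of all but a bounded number of the others. The general case follows by uniform approximation.

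*3) Fixed weights:* Fix $\mathbf a$, and evaluate $\sum_ka_kG_k$ at the $n^2$ shifts of $\xi^{[n]}$. This gives $B=n^2$ functions of $B$ independent blocks.

Since $\mathbf y(\xi^{[n]})$ is affine in the blocks, these functions have the form (5), with the constant offsets absorbed into the $\psi_{b,i}$. One linear map is needed for each element and each position in a period, and one more for each copy of $G_0$. Thus $U/B\le KL^2+1$.

By (17) and Theorem 1, $\mathbb E\langle e_{\mathbf a}^2\rangle_n\ge\gamma_0\Gamma^2/d^3$. Letting $n\to\infty$ gives

$$\mathbb E\,e_{\mathbf a}^2\ge\gamma_0\Gamma^2/d^3\qquad\text{for every }\mathbf a\in\mathbb R^{K+1}.$$

*4) Weights chosen from the image:* Replace $G_0,\dots,G_K$ by a basis of their span in the space of continuous functions on $\Omega$. This does not change the set of functions $e_{\mathbf a}$. Because the law has full support, the Gram matrix of this basis in $L^2(\Omega)$ is invertible.

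The quantity $\min_{\mathbf a}\langle e_{\mathbf a}^2\rangle_n$ is a least-squares residual. It is a continuous function of the empirical inner products of the basis functions and $g$, wherever the empirical Gram matrix is invertible. By step 2, it converges in probability to $\min_{\mathbf a}\mathbb Ee_{\mathbf a}^2$.

Consequently, for some $n$ and some realization of the blocks, the left side of (12) is at least

$$\frac{t^2\sigma^2}{L^2}\cdot\frac{\gamma_0\Gamma^2}{2d^3} \tag{18}$$

for all weights simultaneously. Recall that $t=\lambda\delta/8$. By Lemmas 2 and 3, (18) is at least $\gamma\lambda^2\ell^{-C}$, and our choice of $\ell$ gives (12).

The optimality of $\mathbf c^\star$ implies $J(\mathbf c)-J(\mathbf c^\star)\ge\|\mathbf A(\mathbf c-\mathbf c^\star)\|_2^2$ for every $\mathbf c$. This gives the bound on $\mathcal E(K,q)$.

### G. Proof of Theorem 3

We approximate a truncated iteration by one expansion. We use the elementary bound

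$$|J(\mathbf c+\mathbf e)-J(\mathbf c)|\le\big(2\|\mathbf y-\mathbf A\mathbf c\|_2+\|\mathbf e\|_2+\lambda N\big)\|\mathbf e\|_2. \tag{19}$$

*1) The iteration:* The gradient $\nabla J_0$ is 2-Lipschitz. By [6, Theorem 4.4], FISTA started at zero satisfies

$$J(\mathbf c^{(n)})-J(\mathbf c^\star)\le4\|\mathbf c^\star\|_2^2/(n+1)^2.$$

On $\mathcal Y$, its error per pixel is thus at most $4/n^2$.

If $\hat h$ has no zero, we use IST with $\tau=1$ instead, also started at zero. It is a contraction with factor at most $1-\min|\hat h|^2$. By (19) at $\mathbf c=\mathbf c^\star$, its error per pixel is at most $Ce^{-\gamma n}$.

*2) The expansion:* In both cases, $c^{(n)}_j$ is a function of the $d=(4wn+1)^2$ data values nearest to $j$. This function depends only on $j$ modulo $P$, and not on $N$. It vanishes at the origin. By induction on $n$, it is $C^n$-Lipschitz for the maximum norm.

Its tensor-product Bernstein polynomial on $[-1,1]^d$, of degree $m$ in each variable, has uniform error at most $C^n\sqrt{d/m}$. By (19), we can choose $m\le e^{Cn}$ so that replacing every coefficient by this polynomial changes $J$ by at most $e^{-n}$ per pixel.

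The polynomials of total degree at most $md$ in $d$ variables are spanned by powers of linear forms. Their dimension is at most $(md+1)^d\le e^{Cn^3}$. Each of our $P^2$ polynomials is therefore a sum of at most $e^{Cn^3}$ multiples of such powers.

Collecting the $k$-th term for every class $j$ modulo $P$ gives one element (3), with $q=1$, $\mathbf S=\mathbf I$ and a finite filter bank $\mathbf T_1$. We take all weights equal to one.

For large $K$, the choice $n=\lfloor\gamma(\log K)^{1/3}\rfloor$ proves both bounds. For bounded $K$, they follow from $\mathcal E(K,1)\le1$, which is obtained with $\mathbf a=\mathbf 0$.
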